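# A SHORT PROOF OF THE REGRET BOUND FOR MAXIMIN INFERENCE-TIME ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In maximin inference-time alignment, several groups with imperfect reward models share one sampling budget, and performance is judged by the group that fares worst. The main theorem of Anonymous (2026) bounds the regret of the Batched Greedy Pessimistic (BGP) algorithm for this problem. Its proof uses convex duality, a covering of the possible normalization constants, two regularization regimes, and a separate analysis of the empirical reward error. We give a proof that needs none of these. The empirical and population weights of the pessimistic policy are ordered pointwise, so their $L^1$ distance on the sample equals the deviation of one i.i.d. average. This controls both the index that BGP computes and the true value of the policy that it returns. The theorem follows for the same algorithm under the same assumptions, with the constant $96$ reduced to $80$. The only result we quote is Bernstein's inequality.

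## 1 INTRODUCTION

Inference-time alignment draws several responses from a frozen language model and lets a reward model choose among them. A learned reward model makes mistakes, and aggressive selection tends to find them (Gao et al., 2023). Pessimistic selection limits the damage by penalizing the $\chi^2$-divergence from the base policy (Huang et al., 2025).

When several groups share the budget, one must also decide who receives the next sample. Anonymous (2026) propose BGP, which repeatedly doubles the sample of the group with the lowest pessimistic index. Their Theorem 3 bounds its regret by a reward-error floor, a regularization bias, and a statistical term.

Much of their proof deals with one obstacle. The policy is normalized on the same sample that is used to evaluate it, so its value is an average of dependent terms. They handle the index by passing to a dual problem and proving concentration over a net of normalization constants. They handle the true value of the output by a second argument. This leads to our question: *Can the dependence be removed directly, for the index and the output at once?*

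### 1.1 Our Contributions

We answer this question with three short lemmas. Appendix A contains the whole proof.

1. **One comparison for the index and the output.** Changing the normalization constant moves every weight in the same direction. We deduce that replacing the random constant by its population value costs at most $R_{\max}$ times the deviation of one i.i.d. average (Lemma 1). A single Bernstein calculation then gives all the concentration we need (Lemma 2).
2. **The regret bound at full strength.** Together with the usual pessimism inequality (Lemma 3), this reduces the analysis of BGP to one chain of inequalities. We recover Theorem 3 of Anonymous (2026) with a smaller constant (Theorem 1).

### 1.2 Related Work

**Maximin alignment.** The problem, the algorithm and the theorem are due to Anonymous (2026), whose proof is the only earlier one we know. We keep their idea of examining the last batch of a well-supplied group. Our Lemma 3 is their Lemma 7, proved here without dual objectives.

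**Pessimism at inference time.** Huang et al. (2025) introduced inference-time pessimism for a single group. The thresholded weights and the change-of-measure reasoning behind Lemma 3 come from that work. Later papers study other regularizers (Hsu et al., 2026), other performance criteria (Sriraman & Block, 2026), and privacy (Jain et al., 2026).

**Empirically normalized weights.** Splitting an error into an i.i.d. average and a normalization error is standard in self-normalized importance sampling (Agapiou et al., 2017). Converting pointwise order into an $L^1$ estimate is also classical (Crandall & Tartar, 1980). For the $\chi^2$-penalized objective, Levy et al. (2020) bound the bias and variance of the empirical value, in part by tracking the threshold when one sample is replaced. For optimized certainty equivalents, Gupte et al. (2026) prove moment bounds for a gradient estimator, with the same two-term form as our estimate. We claim no novelty for these devices. Our contribution is to show that they replace the entire empirical analysis of BGP.

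## 2 PRELIMINARIES

**Problem setup.** There are $k$ groups and a budget of $B\ge k$ draws. Each group has a fixed prompt, which we omit from the notation. Group $i$ has a base distribution $Q_i$ on the response space $\mathcal Y$, an unknown true reward $r_i^\star$, and a known proxy reward $\hat r_i$. Both rewards take values in $[0,R]$, where $R:=R_{\max}$. An algorithm divides its draws adaptively among the groups and outputs one response $\hat y_i$ for each.

We generate $B$ independent draws from each $Q_i$ in advance and reveal them in order, which leaves the law of a run unchanged. Let $Q_{i,n}$ be the empirical distribution of the first $n$ draws of group $i$. We write $\mu f$ for the integral of $f$ under $\mu$. The true value of a policy $\pi$ is $J_i(\pi):=\pi r_i^\star$.

**Reward model error and coverage.** The only assumption concerns the accuracy of the proxies.

**Assumption 1.** *The algorithm is given numbers $\bar\varepsilon_i\ge0$ with $Q_i(\hat r_i-r_i^\star)^2\le\bar\varepsilon_i^2$ for all $i\in[k]$.*

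A policy $\pi$ with density $q$ relative to $Q_i$ has coverage $\mathcal C_i^\pi:=Q_iq^2\ge1$.

**Regret.** Let $V_i(n)$ be the expected maximum of $r_i^\star$ over $n$ independent draws from $Q_i$.

**Definition 1.** *The benchmark and the regret are*

$$V^\star:=\max_{n_i\ge1,\ \sum_in_i=B}\ \min_iV_i(n_i),\qquad \mathcal R_B:=V^\star-\min_i\mathbb E\,[r_i^\star(\hat y_i)].$$

Fix a maximizing allocation $(n_i^\star)$. Let $\pi_i^\star$ be the law of the response with the highest true reward among $n_i^\star$ draws, so that $J_i(\pi_i^\star)\ge V^\star$. A union bound gives $\pi_i^\star(A)\le n_i^\star Q_i(A)$ for every event $A$. Hence $\pi_i^\star$ has a bounded density, and $C_i:=\mathcal C_i^{\pi_i^\star}$ is finite.

## 3 PROXY REWARD SETTING

This section recalls BGP in a parametrization suited to our proof and then states the guarantee.

### 3.1 Within-Group Pessimism

Fix a group $i$ and a regularization level $\beta>0$. For $t\in\mathbb R$, define two functions on $\mathcal Y$, the weight and the penalized proxy reward:

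$$w_t:=\Big(1+\frac{\hat r_i-t}{\beta}\Big)_+,\qquad h_t:=w_t\,\hat r_i-\frac\beta2\,(w_t-1)^2 .$$

For any distribution $\mu$, the map $t\mapsto\mu w_t$ is continuous and nonincreasing, and it decreases strictly while positive. Also $w_0\ge1\ge w_R$. Thus $\mu w_t=1$ has exactly one solution, which lies in $[0,R]$. We call it $\tau$ when $\mu=Q_i$, and $\hat\tau$ when $\mu=Q_{i,n}$.

**Policies and surrogates.** The population policy $\pi_{i,\beta}$ has density $w_\tau$ relative to $Q_i$. The empirical policy $\hat\pi_{i,\beta,n}$ has density $w_{\hat\tau}$ relative to $Q_{i,n}$. Their pessimistic surrogates are

$$G_i(\beta):=Q_ih_\tau-\bar\varepsilon_i-\frac{\bar\varepsilon_i^2}{2\beta},\qquad \widehat G_i(\beta;n):=Q_{i,n}h_{\hat\tau}-\bar\varepsilon_i-\frac{\bar\varepsilon_i^2}{2\beta}.$$

These are exactly the objects of Anonymous (2026). Their normalization constant is $\lambda=t-\beta$, and their $\chi^2$-divergence of a density $w$ from $\mu$ is $\frac12\mu(w-1)^2$.

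### 3.2 Allocation Across Groups: The BGP Algorithm

BGP takes a tolerance $\eta>0$, a confidence level $\delta\in(0,1)$, and a grid $\mathcal G\subset(0,\infty)$ of $N_\beta$ points. The original grid is geometric, but any finite grid will do. Put

$$M_\beta:=1+\frac R\beta,\qquad l:=\log\frac{16kN_\beta B(B^2+2)}{\delta},\qquad \Delta(n,\beta):=R\Big(6\sqrt{\frac{M_\beta l}{n}}+5\,\frac{M_\beta l}{n}\Big).$$

**Definition 2 (Admissible levels and index).** *Let $\mathcal B(n):=\{\beta\in\mathcal G:\Delta(n,\beta)\le\eta\}$, and let $n_0$ be the least $n\in[B]$ for which this set is nonempty. For $n\ge n_0$, the index of group $i$ is*

$$L_i(n):=\max_{\beta\in\mathcal B(n)}\widehat G_i(\beta;n),$$

*and $\hat\beta_i(n)$ denotes a maximizer.*

The sets $\mathcal B(n)$ grow with $n$, because $\Delta$ decreases in $n$.

> **Algorithm 1** Batched Greedy Pessimistic (Anonymous, 2026)
>
> 1. Give each group $n_i:=n_0$ draws.
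> 2. While $\sum_jn_j<B$, choose a group $i$ minimizing $L_i(n_i)$ and increase $n_i$ by $\min\{n_i,\ B-\sum_jn_j\}$.
> 3. Let $\hat n_i$ be the final counts. For each $i$, output $\hat y_i\sim\hat\pi_i:=\hat\pi_{i,\hat\beta_i(\hat n_i),\hat n_i}$.

If the budget is too small for step 1, the output may be arbitrary. The proof shows that this happens only when the bound below exceeds $R$.

### 3.3 Theoretical Guarantees

**Theorem 1 (Regret upper bound).** *Let Assumption 1 hold, and let $\beta^0\in(0,\infty)^k$ and $\delta\in(0,1)$. Run Algorithm 1 with $\eta=24R\sqrt{l\sum_iM_{\beta_i^0}/B}$. Whenever $\beta_1,\dots,\beta_k\in\mathcal G$ satisfy $\beta_i\ge\beta_i^0$ for all $i$,*

$$\mathcal R_B\le\max_{i\in[k]}\Big(2\sqrt{C_i}\,\bar\varepsilon_i+\frac{\beta_iC_i}{2}+\frac{\bar\varepsilon_i^2}{2\beta_i}\Big)+80R\sqrt{\frac{l\sum_i(1+R/\beta_i^0)}{B}}+\delta R .$$

Theorem 3 of Anonymous (2026) is this statement with $96$ in place of $80$. The rates in their Corollary 1 therefore follow as well.

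**Remark 1.** The original proof rests on eleven auxiliary results, besides the inequalities of Bernstein and Hoeffding. The table shows what becomes of each.

| Original ingredient | Treatment here |
|---|---|
| Dual objectives and their properties (Lemmas 4, 5) | No dual objective. Lemma 3 maximizes a scalar quadratic. |
| Net of normalization constants, self-bounding variance estimate, and cases $\beta<R$, $\beta\ge R$ (Theorem 4) | Lemmas 1 and 2, with no net and no cases. |
| Empirical pessimism and concentration of the empirical reward error (Lemmas 8, 10, Proposition 3) | Not needed. |
| Population pessimism and coverage (Lemmas 7, 9) | Lemma 3 and the union bound in Section 2. |
| Population index and comparison with half-budget allocations (Lemmas 11, 12, Theorem 5) | Proportional shares and one chain of inequalities. |

**Remark 2.** The factor $B^2+2$ in $l$ bounds the size of the original net. Our proof uses only $l\ge\log(6kN_\beta B/\delta)$, so the theorem also holds when this smaller value is used in both the algorithm and the bound.

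## 4 CONCLUSION

The regret bound for BGP needs no uniform control over normalization constants. Since the weights are ordered, concentration at the population constant suffices for both the index and the output. The ordering holds for other convex penalties too, so it would be natural to try the same argument on variants of BGP built from other divergences.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REFERENCES

Sergios Agapiou, Omiros Papaspiliopoulos, Daniel Sanz-Alonso, and Andrew M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

Anonymous. Maximin inference-time alignment with diverse rewards. Submission to ICLR 2027, 2026.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

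Michael G. Crandall and Luc Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

Leo Gao, John Schulman, and Jacob Hilton. Scaling laws for reward model overoptimization. In *International Conference on Machine Learning*, pp. 10835–10866, 2023.

Sumedh Gupte, Prashanth L. A., and Sanjay P. Bhat. Optimized certainty equivalent risk minimization using samples: Algorithms, convergence rates, and applications. *arXiv:2608.07113*, 2026.

Hsiang Hsu, Eric Lei, and Chun-Fu Chen. Best-of-Tails: Bridging optimism and pessimism in inference-time alignment. *arXiv:2603.06797*, 2026.

Audrey Huang, Adam Block, Qinghua Liu, Nan Jiang, Akshay Krishnamurthy, and Dylan J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *arXiv:2503.21878*, 2025.

Ishi Jain, Nandini Bhattad, and Sayak Ray Chowdhury. Privacy without regret: Differentially private inference-time alignment. *arXiv:2608.26324*, 2026.

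Daniel Levy, Yair Carmon, John C. Duchi, and Aaron Sidford. Large-scale methods for distributionally robust optimization. *arXiv:2010.05893*, 2020.

Ved Sriraman and Adam Block. Revisiting the (sub)optimality of Best-of-N for inference-time alignment. *arXiv:2603.05739*, 2026.

# Appendix

## A Analysis under the Proxy Reward Setting

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). Let $X_1,\dots,X_n$ be i.i.d., with variance at most $\sigma^2$ and $|X_1-\mathbb EX_1|\le c$. For any $l>0$, with probability at least $1-2e^{-l}$,

$$\Big|\frac1n\sum_{j=1}^nX_j-\mathbb EX_1\Big|\le\sqrt{\frac{2\sigma^2l}{n}}+\frac{2cl}{3n}.$$

### A.1 Three Lemmas

When $i$, $\beta$ and $n$ are fixed, we write $Q=Q_i$, $Q_n=Q_{i,n}$ and $M=M_\beta$, and drop $i$ elsewhere. The first lemma is deterministic and replaces $\hat\tau$ by $\tau$.

**Lemma 1 (Ordered weights).** *Let $f_t$ be any of the three families $Rw_t$, $\;w_tr^\star$, $\;h_t$. Then, pointwise on $\mathcal Y$,*

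$$|f_s-f_t|\le R\,|w_s-w_t|\qquad\text{for all }s,t\in[0,R].\tag{1}$$

*Consequently,*

$$|Q_nf_{\hat\tau}-Q_nf_\tau|\le R\,|Q_nw_\tau-1|.\tag{2}$$

*Proof.* For the first two families, (1) is immediate. For the third, fix $y$. The map $t\mapsto w_t(y)$ is continuous, nonincreasing, and linear on each side of one kink. Away from the kink,

$$\partial_th_t=\big(\hat r-\beta(w_t-1)\big)\,\partial_tw_t=t\,\partial_tw_t,$$

because the bracket equals $t$ where $w_t>0$, and $\partial_tw_t=0$ elsewhere. Since $0\le t\le R$ and $\partial_tw_t\le0$, integration gives (1).

Monotonicity in $t$ also shows that $w_{\hat\tau}-w_\tau$ is either nonnegative on all of $\mathcal Y$ or nonpositive on all of $\mathcal Y$. Therefore

$$Q_n|w_{\hat\tau}-w_\tau|=|Q_nw_{\hat\tau}-Q_nw_\tau|=|1-Q_nw_\tau|.$$

Averaging (1) under $Q_n$ with $s=\hat\tau$ and $t=\tau$ now gives (2). □

Since $\tau$ does not depend on the sample, only i.i.d. averages remain.

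**Lemma 2 (Concentration).** *With probability at least $1-\delta$, for all $i\in[k]$, $n\in[B]$ and $\beta\in\mathcal G$,*

$$|\widehat G_i(\beta;n)-G_i(\beta)|\le\tfrac23\Delta(n,\beta),\qquad |J_i(\hat\pi_{i,\beta,n})-J_i(\pi_{i,\beta})|\le\tfrac23\Delta(n,\beta).$$

*Proof.* Fix $i,n,\beta$ and one of the three families. Given $y$, the choice $s=\hat r(y)$ has $w_s(y)=1$ and $f_s(y)\in[0,R]$. Thus (1) gives $|f_\tau|\le R(1+|w_\tau-1|)$. Since $|w_\tau-1|\le R/\beta=M-1$ and $Qw_\tau=1$,

$$|f_\tau|\le RM,\qquad Qf_\tau^2\le2R^2\big(1+Q(w_\tau-1)^2\big)=2R^2\,Qw_\tau^2\le2R^2M.$$

Apply Bernstein's inequality with $\sigma^2=2R^2M$ and $c=2RM$. Except with probability $2e^{-l}$,

$$|Q_nf_\tau-Qf_\tau|\le R\Big(2\sqrt{\frac{Ml}{n}}+\frac43\,\frac{Ml}{n}\Big)\le\tfrac13\Delta(n,\beta).\tag{3}$$

Over all $i,n,\beta$ and all three families, the total failure probability is at most $6kBN_\beta e^{-l}\le\delta$.

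For the family $Rw_t$, inequality (3) bounds the right side of (2) by $\frac13\Delta(n,\beta)$. Adding (2) and (3) therefore gives $|Q_nf_{\hat\tau}-Qf_\tau|\le\frac23\Delta(n,\beta)$ for each family. The two claims are the cases $f_t=h_t$ and $f_t=w_tr^\star$. □

The last lemma involves no samples, and it is the only place where Assumption 1 enters.

**Lemma 3 (Pessimism).** *For all $i\in[k]$ and $\beta>0$,*

$$V^\star-\Big(2\sqrt{C_i}\,\bar\varepsilon_i+\frac{\beta C_i}2+\frac{\bar\varepsilon_i^2}{2\beta}\Big)\le G_i(\beta)\le J_i(\pi_{i,\beta}).$$

*Proof.* Let $\zeta:=\hat r-r^\star$, so that $Q\zeta^2\le\bar\varepsilon^2$ and $Q\zeta\le\bar\varepsilon$. Completing the square gives

$$h_\tau-w_\tau r^\star=\zeta+(w_\tau-1)\zeta-\frac\beta2(w_\tau-1)^2\le\zeta+\frac{\zeta^2}{2\beta}.$$

Integrating under $Q$ proves the upper bound.

For the lower bound, let $q$ be the density of $\pi^\star$. The number $w_\tau(y)$ maximizes the quadratic $v\mapsto v(\hat r(y)-\tau)-\frac\beta2(v-1)^2$ over $v\ge0$. Compare with $v=q(y)$ and integrate. The terms in $\tau$ cancel because $Qw_\tau=Qq=1$, leaving

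$$Qh_\tau\ge Q(q\hat r)-\frac\beta2(C-1)\ge J(\pi^\star)-\sqrt C\,\bar\varepsilon-\frac{\beta C}2 .$$

The second step is Cauchy–Schwarz applied to $Q(q\zeta)$. Now subtract $\bar\varepsilon+\bar\varepsilon^2/(2\beta)$, and use $C\ge1$ and $J(\pi^\star)\ge V^\star$. □

### A.2 Proof of Theorem 1

*Proof.* Let $b$ denote the maximum over $i$ in the theorem. Put $\Sigma:=\sum_iM_{\beta_i^0}$ and $z:=\sqrt{l\Sigma/B}$, so that $\eta=24Rz$. We must show that $\mathcal R_B\le b+80Rz+\delta R$. Every output has regret at most $R$, so we may assume $z\le\frac12$.

*Proportional shares.* Define

$$a_i:=\frac{BM_{\beta_i^0}}{\Sigma}=\frac{l\,M_{\beta_i^0}}{z^2}\ge4,\qquad\text{so that}\qquad\sum_ia_i=B.$$

If $n\ge a_i/2$, then $\beta_i\ge\beta_i^0$ gives $M_{\beta_i}l/n\le2z^2$, and so $\Delta(n,\beta_i)\le R(6\sqrt2\,z+10z^2)\le\eta$. That is,

$$\beta_i\in\mathcal B(n)\qquad\text{whenever }n\ge a_i/2.\tag{4}$$

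In particular, $n_0\le\lceil a_i/2\rceil<a_i$ for every $i$. Hence $kn_0<B$, and step 1 fits within the budget.

The final counts also sum to $B$, so some group $g$ has $\hat n_g\ge a_g>n_0$. This group was chosen at least once in step 2. Let $n_1,\dots,n_k$ be the counts just before its last batch. A batch at most doubles a count, so $n_g\ge a_g/2$, and (4) gives $\beta_g\in\mathcal B(n_g)$.

*The chain.* Work on the event of Lemma 2, where both errors are at most $\xi:=2\eta/3$ for every $n$ and every $\beta\in\mathcal B(n)$. This includes the random counts and levels that BGP selects. Fix any group $i$, and write $\beta':=\hat\beta_i(n_i)$ and $\beta'':=\hat\beta_i(\hat n_i)$. Each line below that adds $\xi$ uses Lemma 2 once:

$$\begin{aligned}
V^\star-b&\le G_g(\beta_g)&&\text{by Lemma 3}\\
&\le L_g(n_g)+\xi&&\text{since }\beta_g\in\mathcal B(n_g)\\
&\le L_i(n_i)+\xi&&\text{since BGP chose }g\\
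&\le G_i(\beta')+2\xi&&\text{since }\beta'\text{ attains }L_i(n_i)\\
&\le L_i(\hat n_i)+3\xi&&\text{since }\beta'\in\mathcal B(n_i)\subseteq\mathcal B(\hat n_i)\\
&\le G_i(\beta'')+4\xi&&\text{since }\beta''\text{ attains }L_i(\hat n_i)\\
&\le J_i(\pi_{i,\beta''})+4\xi&&\text{by Lemma 3}\\
&\le J_i(\hat\pi_i)+5\xi&&\text{since }\beta''\in\mathcal B(\hat n_i).
\end{aligned}$$

As $5\xi=80Rz$, we have $V^\star-J_i(\hat\pi_i)\le b+80Rz$ with probability at least $1-\delta$. The same difference is always at most $R$. Since $\mathbb E[r_i^\star(\hat y_i)]=\mathbb E[J_i(\hat\pi_i)]$, it follows that

$$V^\star-\mathbb E[r_i^\star(\hat y_i)]\le b+80Rz+\delta R .$$

Taking the maximum over $i$ proves the theorem. □
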